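# A short proof of the subspace error bound for sampled functional PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini and Wainwright bounded the error of smoothness-constrained PCA for functional data observed through a linear sampling operator. Their bound is expressed by a critical radius that depends on the eigenvalues of a kernel matrix, and their proof uses empirical process theory. We give a short proof based on a weighted Cauchy–Schwarz inequality. Its probabilistic content is a chi-square tail bound, a net of the Euclidean sphere and the classical bound on the singular values of a Gaussian matrix. The argument needs fewer assumptions and improves the dependence on the number $r$ of components: under polynomial eigenvalue decay, the squared error bound is linear in $r$. The corresponding bound in function space follows by a brief deterministic calculation.

## 1. Introduction

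Functional principal component analysis (PCA) seeks a few functions that account for the variation in a sample of curves. In practice each curve is known only through finitely many noisy measurements, such as its values on a grid or its first Fourier coefficients. Amini and Wainwright [1] treated such schemes in a common model, in which $n$ random functions in a reproducing kernel Hilbert space are observed through a linear map into $\mathbb R^m$. They estimated the span of the $r$ principal components by PCA under a trace smoothness constraint. Their main result, Theorem 1 of [1], bounds the error of this estimator for an arbitrary sampling operator, and all their convergence rates are derived from it.

The proof in [1] aligns bases of the true and estimated subspaces by the CS decomposition and expands the objective column by column. The resulting terms involve the estimator, which depends on the noise. They are controlled by four probabilistic lemmas (Lemmas 8–11 there), proved in a supplement. The analysis draws on uniform laws of large numbers, localized complexities of kernel classes and concentration of measure.

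The purpose of this paper is to replace that analysis by a direct calculation. We split the data matrix into its parts along and orthogonal to the true subspace, which are independent. Optimality of the estimator then gives an inequality with just two noise terms. One deterministic weight matrix separates the estimator from the noise in both terms. What remains is to bound the norms of two random matrices that do not involve the estimator.

The resulting theorem is stronger than the original. The factor $r^{3/2}$ in the critical inequality becomes $r^{1/2}$, the failure probability loses its factors of $r$, and condition (A3) of [1] is not needed. We also recover the function-space bound, Theorem 2 of [1]. The minimax lower bounds in [1] are separate results, and we do not revisit them.

The ingredients have precedents. Vu and Lei [12] analyzed sparsity-constrained PCA through projection matrices, using a curvature inequality and a decomposition into cross and quadratic terms. Lemma 3 below is a form of that decomposition. The independence of the two parts of the data is standard for spiked models; see Paul [9]. Closest in spirit is the work of Reiss and Wahl [10] on unconstrained PCA, which uses Cauchy–Schwarz in the basic inequality, as well as weighted empirical covariance operators. Our weight comes from the constraint. It encloses the intersection of a ball and an ellipsoid in a single ellipsoid, as in Mendelson [8], and the trace of its square is the effective dimension of kernel ridge regression [5]. Our contribution is to combine these devices so that no analysis of a localized process is needed.

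We know of no other simplification of the proof in [1]. Cai, Li and Ma [4] treat PCA over general constraint sets by decoupling and generic chaining, and bound the expected error by entropy integrals. Recent minimax results for curves observed on a common grid [2, 3] concern different estimators and Hölder smoothness classes.

Section 2 describes the model and Section 3 the estimator. Section 4 states the results and derives the theorem of [1] in its original form. Section 5 contains the main proof, Section 6 treats the error in function space, and Section 7 closes with some comments.

*Notation.* We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, $\langle\!\langle\cdot,\cdot\rangle\!\rangle$ for its inner product, $\|\cdot\|_{\rm op}$ for the operator norm and $\preceq$ for the positive semidefinite order. All projections are orthogonal. The distance $d_{\rm HS}$ between two subspaces is the Hilbert–Schmidt distance between their projections. For projections $P,Q$ of rank $r$,

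$$\|Q-P\|_{\rm HS}^2=2r-2\operatorname{tr}(PQ)=2\|P(I-Q)\|_{\rm HS}^2\le 2r. \tag{1}$$

## 2. Background and problem set-up

We recall the setting of [1].

### 2.1. Hilbert spaces and sampling operators

Let $\mathcal H$ be a Hilbert space embedded in $L^2=L^2[0,1]$, for instance a reproducing kernel Hilbert space. Let $\Phi:\mathcal H\to\mathbb R^m$ be bounded and linear. The matrix $K=\Phi\Phi^*$ is assumed invertible, with eigenvalues $\widehat\mu_1\ge\dots\ge\widehat\mu_m>0$. The operator $\Phi^*K^{-1}\Phi$ is self-adjoint and idempotent, so it is a projection in $\mathcal H$. This fact and the definition of $K$ give

$$\|K^{-1/2}\Phi f\|_2\le\|f\|_{\mathcal H},\qquad \|\Phi^*K^{-1}z\|_{\mathcal H}=\|K^{-1/2}z\|_2 \tag{2}$$

for all $f\in\mathcal H$ and $z\in\mathbb R^m$.

### 2.2. Functional model and observations

Fix $r\le m$, signal strengths $1=s_1\ge\dots\ge s_r>0$ and a noise level $\sigma=\sigma_m>0$. Let $f_1^*,\dots,f_r^*$ be orthonormal in $L^2$, with $\|f_j^*\|_{\mathcal H}\le\rho$. One observes

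$$y_i=\Phi\Big(\sum_{j=1}^r s_j\beta_{ij}f_j^*\Big)+\sigma w_i,\qquad i=1,\dots,n,$$

where the $\beta_{ij}\sim N(0,1)$ and $w_i\sim N(0,I_m)$ are all independent. Put $z_j^*=\Phi f_j^*$, and let $Z^*$ be the $m\times r$ matrix with these columns. Then the $y_i$ are i.i.d. $N(0,\Sigma)$, where

$$\Sigma=\sum_{j=1}^r s_j^2\,z_j^*(z_j^*)^T+\sigma^2I_m. \tag{3}$$

The targets are $\mathfrak Z^*=\operatorname{span}\{z_j^*\}\subset\mathbb R^m$ and $\mathfrak F^*=\operatorname{span}\{f_j^*\}\subset L^2$.

There are two standard examples. In *time sampling*, $[\Phi f]_j=f(t_j)/\sqrt m$ and $\sigma=\sigma_0/\sqrt m$. In *basis truncation*, $[\Phi f]_j=\langle\psi_j,f\rangle_{L^2}$ and $\sigma=\sigma_0$, where the $\psi_j$ are the orthonormal eigenfunctions of the kernel.

### 2.3. Approximation-theoretic quantities

The following quantities enter only the function-space bound. Define the defect

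$$D_m(\Phi)=\sup\big\{\,\big|\|\Phi f\|_2^2-\|f\|_{L^2}^2\big| : f\in\operatorname{Ra}(\Phi^*),\ \|f\|_{\mathcal H}\le1\big\},$$

and let $b$ and $S_m(\Phi)$ be any nonnegative numbers such that

$$\|f\|_{L^2}^2\le b\,\|\Phi f\|_2^2+S_m(\Phi)\,\|f\|_{\mathcal H}^2\qquad\text{for all }f\in\mathcal H. \tag{4}$$

This is the bound on $R_m(\epsilon;\nu)$ that defines $S_m(\Phi)$ in Section 4.2 of [1], where $b$ is called $c_1$.

## 3. The $M$-estimator

Let $\widehat\Sigma_n=n^{-1}\sum_i y_iy_i^T$. Written in terms of projections, the estimator of [1] is

$$\widehat P\in\arg\max\big\{\operatorname{tr}(\widehat\Sigma_nQ): Q\text{ a projection of rank }r,\ \operatorname{tr}(K^{-1}Q)\le2r\rho^2\big\}. \tag{5}$$

If nothing is feasible, take $\widehat P$ to be any projection of rank $r$. The two subspace estimates are $\widehat{\mathfrak Z}=\operatorname{Ra}(\widehat P)$ and $\widehat{\mathfrak F}=\Phi^*K^{-1}\widehat{\mathfrak Z}$. Both have dimension $r$.

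From now on, $P$ denotes the projection onto $\mathfrak Z^*$, and $G=(Z^*)^TZ^*$.

**Lemma 1.** *If $G\succeq\frac12I_r$, then $P$ is feasible in (5).*

*Proof.* The projection $P=Z^*G^{-1}(Z^*)^T$ has rank $r$ and satisfies $P\preceq2Z^*(Z^*)^T$. By (2), $\operatorname{tr}(K^{-1}P)\le2\sum_j\|K^{-1/2}z_j^*\|_2^2\le2r\rho^2$. ∎

## 4. Main results

We first state the bound in $\mathbb R^m$ with its consequences, and then the bound in function space.

### 4.1. Subspace-based estimation rates

As in [1], the rate is governed by the function

$$\mathcal F(t)=\Big[\sum_{j=1}^m\min\{t^2,\ r\rho^2\widehat\mu_j\}\Big]^{1/2}.$$

We use two conditions:

- **(C1)** $s_r^2\ge\frac12$, $\ \sigma^2\le10^{-5}$ and $r\le n/4$.
- **(C2)** $\frac12I_r\preceq G\preceq2I_r$.

The numerical constants have not been optimized.

**Theorem 1.** *Assume (C1) and (C2), and let $\epsilon>0$ satisfy*

$$\frac{\sigma}{\sqrt n}\,r^{1/2}\,\mathcal F(\epsilon)\le\epsilon^2. \tag{6}$$

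*With probability at least $1-\exp\big(-\frac{n\epsilon^2}{2\sigma^2}\big)-3e^{-n/32}$, every solution of (5) satisfies*

$$d_{\rm HS}^2(\widehat{\mathfrak Z},\mathfrak Z^*)\le c_0\,\epsilon^2,\qquad\text{where }c_0=2^{32}.$$

#### 4.1.1. The theorem of Amini and Wainwright

The standing assumptions in Section 4.1 of [1] are the following, with $\kappa$ a sufficiently small constant.

- **(A1)** $s_r^2\ge\frac12$ and $\sup_m\sigma_m^2\le\kappa$.
- **(A2)** $\max_{i,j}|G_{ij}-\delta_{ij}|\le\frac1{2r}$.
- **(A3)** $\frac{\sigma}{\sqrt n}\mathcal F(t)\le\sqrt\kappa\,t$ for $t\ge0$.
- **(A4)** $r\le\min\{m/2,\ n/4,\ \kappa\sqrt n/\sigma\}$.

**Corollary 1** (Theorem 1 of [1]). *Let $0<\kappa\le10^{-5}$. Assume (A1), (A2) and the part $r\le n/4$ of (A4). Let $\epsilon_{m,n}$ be the smallest positive solution of $\frac{\sigma}{\sqrt n}r^{3/2}\mathcal F(\epsilon)\le\kappa\epsilon^2$. Then $d_{\rm HS}^2(\widehat{\mathfrak Z},\mathfrak Z^*)\le c_0\epsilon_{m,n}^2$ with probability at least*

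$$1-c_1\Big\{r^2\exp\Big(-c_2\,r^{-3}\frac n{\sigma^2}\,(\epsilon_{m,n}\wedge\epsilon_{m,n}^2)\Big)+r\,e^{-n/64}\Big\}, \tag{7}$$

*where $c_1=3$ and $c_2=\frac12$.*

*Proof.* Condition (C1) is immediate. By (A2), $\|G-I_r\|_{\rm op}\le\|G-I_r\|_{\rm HS}\le\frac12$, which gives (C2). The number $\epsilon_{m,n}$ exists because $\mathcal F(t)/t^2$ decreases continuously from $\infty$ to $0$. It satisfies (6) because $\kappa\le1\le r$. Finally, the probability in Theorem 1 is at least (7), by comparing the two expressions term by term. ∎

**Remark.** The statement in [1] names only (A1)–(A3), but its proof uses the standing assumption $r\le n/4$ (see Lemma 7 there). Some such restriction is necessary. Consider basis truncation with $r=n+1$, $m=r+1$, $f_j^*=\psi_j$, $s_j=1$ and $\rho^2=1/\widehat\mu_m$. Every projection of rank $r$ is then feasible. Hence some optimal subspace contains $y_1,\dots,y_n$ and a unit vector orthogonal to $\mathfrak Z^*$, and its squared error is at least $2$.

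For small $\sigma$, however, (A1)–(A3) hold and $\epsilon_{m,n}^2=\sigma^2r^3m/(\kappa^2n)$ is arbitrarily small. The bound (7) then equals $1-c_1\{r^2e^{-c_2m/\kappa^2}+re^{-n/64}\}$, which is positive for large $n$, whatever the constants.

#### 4.1.2. Consequences for time sampling and basis truncation

**Corollary 2.** *Assume (C1) and (C2), and suppose that $\widehat\mu_j\le c\,j^{-2\alpha}$ for all $j$, where $\alpha>\frac12$. Put $C=\frac{2\alpha}{2\alpha-1}c^{1/(2\alpha)}$. Then the conclusion of Theorem 1 holds with*

$$\epsilon^2=r\,\min\Big\{\Big(\frac{C\rho^{1/\alpha}\sigma^2}{n}\Big)^{\frac{2\alpha}{2\alpha+1}},\ \frac{m\sigma^2}{n}\Big\}.$$

*Proof.* We have

$$\mathcal F(t)^2\le\int_0^\infty\min\{t^2,\ cr\rho^2x^{-2\alpha}\}\,dx=C(r\rho^2)^{1/(2\alpha)}t^{2-1/\alpha},$$

and also $\mathcal F(t)^2\le mt^2$. Substituting these bounds in (6) shows that each of the two candidate values of $\epsilon^2$ is admissible. ∎

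For fixed $\rho$ and $\sigma_0$, the squared error is therefore at most of order $r\min\{(mn)^{-2\alpha/(2\alpha+1)},n^{-1}\}$ for time sampling, and $r\,n^{-2\alpha/(2\alpha+1)}$ for basis truncation. In Corollaries 1 and 2 of [1], the factor in place of $r$ is $r^{(6\alpha+1)/(2\alpha+1)}$ for the nonparametric rates and $r^3$ for the parametric one. The restriction $m\le n$ imposed there for basis truncation is not needed.

### 4.2. Function-based estimation rates

Distances between spaces of functions are computed with projections in $L^2$.

**Theorem 2.** *Assume (C1), and assume either (C2) or $D_m(\Phi)\le1/(4r\rho^2)$. If $\epsilon>0$ satisfies (6), then with the probability given in Theorem 1,*

$$d_{\rm HS}^2(\widehat{\mathfrak F},\mathfrak F^*)\le2bc_0\,\epsilon^2+128\,r^2\rho^2S_m(\Phi).$$

*Under (C2), the factor $128r^2$ may be replaced by $18r$.*

Taking $\epsilon=\epsilon_{m,n}$ gives Theorem 2 of [1], without its additional term $[D_m(\Phi)]^2$.

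## 5. Proof of subspace-based rates

### 5.1. Preliminaries

We use two textbook facts.

**(F1)** Let $\Xi$ be an $n\times r$ matrix of i.i.d. $N(0,1)$ entries, with $r\le n$, and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie in $[\sqrt n-\sqrt r-t,\ \sqrt n+\sqrt r+t]$. See [6, Theorem II.13] or [11, Corollary 5.35].

**(F2)** There is a set $\mathcal N$ of at most $5^n$ unit vectors in $\mathbb R^n$ such that $\|M\|_{\rm op}\le2\max_{u\in\mathcal N}\|M^Tu\|_2$ for every matrix $M$ with $n$ rows. See [11, Lemmas 5.2 and 5.3].

We also need a weak form of the usual chi-square tail bound [7].

**Lemma 2.** *If $g\sim N(0,\Omega)$ and $t\ge0$, then $\mathbb P\big[\|g\|_2^2>2\operatorname{tr}\Omega+4t\|\Omega\|_{\rm op}\big]\le e^{-t}$.*

*Proof.* The case $\Omega=0$ is trivial. Otherwise rescale so that $\|\Omega\|_{\rm op}=1$, and let $\omega_j$ be the eigenvalues of $\Omega$. Since $(1-x)^{-1/2}\le e^x$ on $[0,\frac12]$,

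$$\mathbb E\,e^{\|g\|_2^2/4}=\prod_j(1-\omega_j/2)^{-1/2}\le e^{(\operatorname{tr}\Omega)/2}.$$

Markov's inequality gives the claim. ∎

### 5.2. Proof of Theorem 1

Let $Y$ be the $n\times m$ matrix with rows $y_i^T/\sqrt n$, so that the objective in (5) is $\|YQ\|_{\rm HS}^2$. Set

$$X=YP,\qquad W=Y(I-P),\qquad \Delta=\widehat P-P,\qquad d=\|\Delta\|_{\rm HS}.$$

**Lemma 3.** *We have $\|X\Delta\|_{\rm HS}^2\le2\langle\!\langle X,W\Delta\rangle\!\rangle+\|W\Delta\|_{\rm HS}^2$.*

*Proof.* By Lemma 1 and the optimality of $\widehat P$,

$$\|X\|_{\rm HS}^2\le\|(X+W)\widehat P\|_{\rm HS}^2=\|X\widehat P\|_{\rm HS}^2+2\langle\!\langle X,W\widehat P\rangle\!\rangle+\|W\widehat P\|_{\rm HS}^2.$$

By Pythagoras' theorem, $\|X\|_{\rm HS}^2-\|X\widehat P\|_{\rm HS}^2=\|X\widehat P-X\|_{\rm HS}^2$. Since $XP=X$ and $WP=0$, we have $X\widehat P-X=X\Delta$ and $W\widehat P=W\Delta$. ∎

To separate $\Delta$ from the noise, define the deterministic weight

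$$A=\Big(I_m+\frac{\epsilon^2}{r\rho^2}K^{-1}\Big)^{-1/2}.$$

Both $P$ and $\widehat P$ are feasible, so the triangle inequality gives $\|K^{-1/2}\Delta\|_{\rm HS}\le2\sqrt{2r\rho^2}$. Hence

$$\|A^{-1}\Delta\|_{\rm HS}^2=d^2+\frac{\epsilon^2}{r\rho^2}\|K^{-1/2}\Delta\|_{\rm HS}^2\le d^2+8\epsilon^2. \tag{8}$$

Write $W\Delta=(WA)(A^{-1}\Delta)$ in Lemma 3 and apply the Cauchy–Schwarz inequality:

$$\|X\Delta\|_{\rm HS}^2\le2\|X^TWA\|_{\rm HS}\,\|A^{-1}\Delta\|_{\rm HS}+\|WA\|_{\rm op}^2\,\|A^{-1}\Delta\|_{\rm HS}^2. \tag{9}$$

We show below that, with the probability stated in the theorem, the following three bounds hold together. None of them involves $\widehat P$.

$$\tfrac1{64}P\preceq X^TX\preceq9P, \tag{10a}$$

$$\|X^TWA\|_{\rm HS}\le6\epsilon, \tag{10b}$$

$$\|WA\|_{\rm op}^2\le8\epsilon^2/r+32\sigma^2. \tag{10c}$$

Assume these bounds. If $d\le\epsilon$ there is nothing to prove, so let $d>\epsilon$. Then (8) gives $\|A^{-1}\Delta\|_{\rm HS}\le3d$. By (10a) and (1), $\|X\Delta\|_{\rm HS}^2\ge\frac1{64}\|P\Delta\|_{\rm HS}^2=d^2/128$. Thus (9) yields

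$$\frac{d^2}{128}\le36\,\epsilon d+72\,\epsilon^2\,\frac{d^2}{r}+288\,\sigma^2d^2.$$

Since $d^2\le2r$, the middle term is at most $144\epsilon^2\le144\,\epsilon d$. By (C1), the last term is at most $d^2/256$. Therefore $d\le256\cdot180\,\epsilon<2^{16}\epsilon$, as required. It remains to establish (10a)–(10c).

#### 5.2.1. Bounding $X^TX$

Write $P=UU^T$, where $U$ has $r$ orthonormal columns, and put $\Lambda=U^T\Sigma U$. The matrix $U^TZ^*(Z^*)^TU$ has the same eigenvalues as $G$. So (3), (C1) and (C2) give $\frac14I_r\preceq\Lambda\preceq\frac94I_r$.

We have $YU=n^{-1/2}\,\Xi\Lambda^{1/2}$ with $\Xi$ as in (F1). Take $t=\sqrt n/4$ there and use $r\le n/4$. With probability at least $1-2e^{-n/32}$, the singular values of $YU$ lie in $[\frac14\cdot\frac12,\ \frac74\cdot\frac32]\subset[\frac18,3]$. Since $X=(YU)U^T$, this gives (10a).

#### 5.2.2. Bounding $\|X^TWA\|_{\rm HS}$

By (3), $\Sigma(I-P)=\sigma^2(I-P)$. The jointly Gaussian matrices $X$ and $W$ are therefore uncorrelated, and hence independent. Moreover, the rows of $WA$ are i.i.d. $N(0,\Gamma)$, where

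$$\Gamma=\frac{\sigma^2}{n}A(I-P)A\preceq\frac{\sigma^2}{n}A^2.$$

The $j$th eigenvalue of $A^2$ is at most $\min\{1,r\rho^2\widehat\mu_j/\epsilon^2\}$. Together with (6), this gives

$$\|\Gamma\|_{\rm op}\le\frac{\sigma^2}{n},\qquad \operatorname{tr}\Gamma\le\frac{\sigma^2}{n}\,\frac{\mathcal F(\epsilon)^2}{\epsilon^2}\le\frac{\epsilon^2}{r}. \tag{11}$$

Condition on a value of $X$ that satisfies (10a). The entries of $X^TWA$, listed row by row, form a centered Gaussian vector with covariance $(X^TX)\otimes\Gamma$. By (10a) and (11), this covariance has trace at most $9\epsilon^2$ and operator norm at most $9\sigma^2/n$. Apply Lemma 2 with $t=n\epsilon^2/(2\sigma^2)$. With conditional probability at least $1-e^{-t}$,

$$\|X^TWA\|_{\rm HS}^2\le18\epsilon^2+18\epsilon^2,$$

which is (10b).

#### 5.2.3. Bounding $\|WA\|_{\rm op}$

For each fixed unit vector $u\in\mathbb R^n$, we have $(WA)^Tu\sim N(0,\Gamma)$. By (11) and Lemma 2 with $t=2n$,

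$$\mathbb P\big[\|(WA)^Tu\|_2^2>2\epsilon^2/r+8\sigma^2\big]\le e^{-2n}.$$

A union bound over the set in (F2) shows that (10c) fails with probability at most $5^ne^{-2n}\le e^{-n/32}$.

The three failure probabilities add up to at most $\exp(-n\epsilon^2/(2\sigma^2))+3e^{-n/32}$. This completes the proof of Theorem 1. ∎

## 6. Proof of function-based rates

Write $S_m=S_m(\Phi)$, and keep the notation $d=\|\widehat P-P\|_{\rm HS}$.

### 6.1. Proof of Theorem 2 under (C2)

Put $g_j=\Phi^*K^{-1}\widehat Pz_j^*\in\widehat{\mathfrak F}$, so that $\Phi g_j=\widehat Pz_j^*$. Since $\|Z^*\|_{\rm op}^2\le2$, relations (1) and (2) and the feasibility of $\widehat P$ give

$$\sum_j\|\Phi(f_j^*-g_j)\|_2^2=\|(I-\widehat P)PZ^*\|_{\rm HS}^2\le d^2,$$

$$\sum_j\|g_j\|_{\mathcal H}^2=\|K^{-1/2}\widehat PZ^*\|_{\rm HS}^2\le4r\rho^2.$$

By the triangle inequality, $\sum_j\|f_j^*-g_j\|_{\mathcal H}^2\le9r\rho^2$. The $f_j^*$ form an orthonormal basis of $\mathfrak F^*$. Applying (1) in $L^2$ and then (4), we obtain

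$$d_{\rm HS}^2(\widehat{\mathfrak F},\mathfrak F^*)=2\sum_j\min_{g\in\widehat{\mathfrak F}}\|f_j^*-g\|_{L^2}^2\le2\sum_j\|f_j^*-g_j\|_{L^2}^2\le2b\,d^2+18\,r\rho^2S_m.$$

Theorem 1 now gives the claim.

### 6.2. Proof of Theorem 2 under the defect condition

Suppose that $D_m(\Phi)\le1/(4r\rho^2)$. If $r\rho^2S_m>\frac1{64}$, the claimed bound exceeds $2r$ and so holds by (1). Otherwise we show that (C2) holds.

Let $a\in\mathbb R^r$ be a unit vector and $f=\sum_ja_jf_j^*$. Then $\|f\|_{L^2}=1$ and $\|f\|_{\mathcal H}^2\le r\rho^2$. Decompose $f=f_0+f_1$ orthogonally in $\mathcal H$, with $f_0\in\operatorname{Ker}(\Phi)$ and $f_1\in\operatorname{Ra}(\Phi^*)$. By (4), $\|f_0\|_{L^2}\le\frac18$, so that $\frac78\le\|f_1\|_{L^2}\le\frac98$.

The number $a^TGa=\|\Phi f_1\|_2^2$ differs from $\|f_1\|_{L^2}^2$ by at most $r\rho^2D_m(\Phi)\le\frac14$. It therefore lies in $[\frac{33}{64},\frac{97}{64}]\subset[\frac12,2]$. This is (C2), and Section 6.1 applies. ∎

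## 7. Discussion

We have proved the upper bounds of [1] by reducing them to three estimates that do not involve the estimator. The reduction works because the constraint is quadratic. The estimation error and the smoothness of $\Delta$ combine into the single Hilbert norm (8), and Cauchy–Schwarz in that norm treats all feasible projections at once. The eigenvalues of $K$ enter only through the trace in (11), which explains the form of $\mathcal F$.

Two features of the model were used in an essential way. Gaussianity makes $X$ and $W$ independent. The small-noise condition, inherited from (A1), allows the quadratic term in (9) to be absorbed without centering it. Extending the argument to other distributions or to large noise would require changes at these two points.
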